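# Optimal sample accuracy for differentially private ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Shoham and Ligett showed that dividing two independently noised counts gives a useful differentially private ratio, even for small samples. We determine how much better an $\varepsilon$-differentially private algorithm can do. With a *single* draw $L\sim\mathrm{Lap}(1/\varepsilon)$, the ratio $(X+L)_+/(Y-L)_+$ is $\varepsilon$-differentially private once both counts are at least $1/\varepsilon$. Its tail probabilities equal the lower bound for median-unbiased algorithms, simultaneously at every such dataset and every integer distance. No algorithm achieves this accuracy down to a count of $(1-\Omega(1))/\varepsilon$ as $\varepsilon\to0$. We also characterize the smooth monotone statistics for which one shared draw suffices, which extends the method to odds ratios. When an individual can change only one of the two counts, the corresponding lower bound cannot be attained within any constant factor: for counts up to $n$, the best factor is $(\log n)^{1/2+o(1)}$. Finally, we find the optimal normalized mean squared error up to an additive $o(1)$ as $\varepsilon\to0$. Its constant term depends on the ratio written in lowest terms.

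## 1 Introduction

A ratio of two counts is an awkward target for differential privacy (DP) [3], because the noise it needs depends on the counts, and the counts are private. Shoham and Ligett [1] avoid this difficulty by spending half of the privacy budget on each count and dividing the results. They compute the finite-sample accuracy of this algorithm and find that it compares well with methods based on local sensitivity. They give no lower bound, so the distance to the best possible algorithm is left open.

Closing this gap at small sample sizes leaves no room for approximation. Failure probabilities decay exponentially in the budget, so any budget spent on learning the scale of the counts is lost from the exponent.

We show that none needs to be spent (Section 3). We draw one Laplace variable, add it to the numerator and subtract it from the denominator. The two noisy counts together would reveal $X+Y$ exactly, but their ratio is private. The scale of the output does depend on $X+Y$. However, the changes that affect $X+Y$ move the ratio less than the worst-case change does, and the difference pays for the change of scale. The same cancellation holds for a large class of statistics of many counts.

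The resulting accuracy is optimal, and our requirement that the counts be at least $1/\varepsilon$ is asymptotically sharp (Section 4). These results use the notion of neighboring for which the algorithm of [1] is calibrated. Under the narrower notion also considered in [1], no single algorithm is optimal everywhere, and we determine the loss (Section 4.3).

We then turn to mean squared error (Section 5). After normalization, our algorithm is within an additive $1/6$ of the optimum for every $\varepsilon$. For small $\varepsilon$, the part of this gap that can be recovered is given by Thomae's function.

### 1.1 Related work

Ratios of independently noised counts are studied in [1, 2], and their debiasing in [4]. For one count with a public denominator, exact optima are known for estimation [5] and for testing [6]. For real-valued queries, the optimal additive noise is the staircase distribution [7].

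General instance-dependent methods do not reach the bounds proved here. Smooth sensitivity [8, 9] has polynomial tails under pure DP. The inverse sensitivity mechanism [10] and the piecewise Laplace mechanism [11] have densities that decay at rate $\varepsilon/2$ per individual, whereas we obtain rate $\varepsilon$ with the optimal prefactor.

The closest optimality results concern a mean with private sample size. Kulesza, Suresh and Wang [12] find its worst-case mean squared error in the add-remove model. Takakura [13] finds its local minimax mean squared error, using a preliminary estimate that consumes part of the budget. Both results are asymptotic in the sample size, and neither determines tail probabilities. Our upper bound in Section 5 uses Takakura's two-phase design. That work treats real-valued records, for which the arithmetic effect we find does not occur.

Several of our ingredients have precedents. Dividing a noisy sum by the true count and clamping appears in the monograph [14], and is not private in general (see also [15]). Our contribution is to identify when it is private and to show that it is then optimal. The change of scale is the Jacobian term of objective perturbation [16], where it is charged to the budget. Hladík and Tětek [9] absorb such a term by reshaping the noise. Lebeda [17] adds a shared Gaussian on top of independent noise. The envelope in Section 4.3 resembles those of [18, 19], where normalization costs a factor of two in $\varepsilon$.

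## 2 Preliminaries

### 2.1 A ratio of two counts

Let $X,Y$ be counts, and write $Z=X/Y$ and $N=X+Y$. Estimates $\widetilde Z$ take values in $[0,\infty]$, and may be capped in post-processing. It is often convenient to work with $T=\widetilde Z/(1+\widetilde Z)\in[0,1]$, which estimates $X/N$.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. The algorithm *LaplaceNoisedCounts* of [1] adds independent $\mathrm{Lap}(2/\varepsilon)$ noise to each count.

### 2.2 Differential privacy

An algorithm $M$ is $\varepsilon$-DP if $\mathbb P(M(D)\in E)\le e^\varepsilon\,\mathbb P(M(D')\in E)$ for all events $E$ and all neighbors $D,D'$. For datasets $k$ steps apart the factor is $e^{k\varepsilon}$ (group privacy). We consider both notions of neighboring used in [1].

- **General neighbors.** Each count changes by at most one. This is our default. Our lower bounds use only the steps $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,-1)$, which arise when one individual moves between cells of a table.
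- **Narrow neighbors.** Only one count changes, by one. This applies when group membership is public, and is used only in Section 4.3.

Algorithms take the counts as input. This loses no generality, since an algorithm that reads each individual's cell can be preceded by a random permutation of the records (within groups, if these are public). We take the dataset size large enough to accommodate all counts considered.

We use one fact from calculus. Consider a locally Lipschitz function on a convex set with nonempty interior. If its gradient has $\ell_1$-norm at most $\varepsilon$ almost everywhere, then the function is $\varepsilon$-Lipschitz in the $\ell_\infty$-norm.

### 2.3 Properties of the statistic

For a threshold $\theta\in(0,\infty)$, the number of steps needed to move the ratio to $\theta$, allowing fractional steps, is

$$
d_\theta=\frac{|\theta Y-X|}{1+\theta}\quad\text{(general neighbors)},\qquad
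d_\theta=\frac{|\theta Y-X|}{\max(1,\theta)}\quad\text{(narrow neighbors)}.
$$

**Definition 2.1 (Median-unbiasedness).** An algorithm is median-unbiased at $(X,Y)$ if $\mathbb P(\widetilde Z\ge Z)\ge\frac12$ and $\mathbb P(\widetilde Z\le Z)\ge\frac12$.

**Definition 2.2 ($C$-accuracy).** An algorithm is $C$-accurate on a set of pairs if, for every pair in the set and every $\theta\in(0,\infty)$,

$$
\mathbb P(\widetilde Z\ge\theta)\le \tfrac C2e^{-\varepsilon d_\theta}\ \text{ when }\theta\ge Z,\qquad
\mathbb P(\widetilde Z\le\theta)\le \tfrac C2e^{-\varepsilon d_\theta}\ \text{ when }\theta\le Z.
$$

Taking $\theta=Z$ shows that $C\ge1$. Taking $\theta=Z\pm\alpha$ bounds the failure probability $\beta=\mathbb P(|\widetilde Z-Z|\ge\alpha)$, the measure of sample accuracy computed in [1], for all $\alpha$ at once.

## 3 A ratio with shared noise

### 3.1 Privacy and sample accuracy

The algorithm *SharedNoise*$_\varepsilon(X,Y)$ first raises any count below $1/\varepsilon$ to $1/\varepsilon$. It then draws $L\sim\mathrm{Lap}(1/\varepsilon)$ and releases only

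$$
\widetilde Z=\frac{(X+L)_+}{(Y-L)_+}.
$$

**Theorem 3.1.** *SharedNoise$_\varepsilon$ is $\varepsilon$-DP on all inputs, including real-valued ones. On $\{X,Y\ge1/\varepsilon\}$ it is median-unbiased and $1$-accurate, with equality in Definition 2.2. In particular, for $0<\alpha<Z$,*

$$
\beta=\frac12\exp\left(\frac{-\varepsilon\alpha Y}{1+Z+\alpha}\right)+\frac12\exp\left(\frac{-\varepsilon\alpha Y}{1+Z-\alpha}\right).\tag{1}
$$

*Proof.* Raising small counts does not increase $\ell_\infty$-distances, so we may work on the quadrant $[1/\varepsilon,\infty)^2$. The variable $T$ equals $(X+L)/N$ clipped to $[0,1]$. Its atoms at $0$ and $1$ have masses $\frac12e^{-\varepsilon X}$ and $\frac12e^{-\varepsilon Y}$, which satisfy the privacy inequality. Up to a constant, its log-density at $t\in(0,1)$ is

$$
\ell(X,Y)=\log(X+Y)-\varepsilon\,|tY-(1-t)X|.
$$

Where $tY>(1-t)X$, we have

$$
\nabla\ell=\Big(\tfrac1N+\varepsilon(1-t),\ \tfrac1N-\varepsilon t\Big).
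$$

In this region $tN>X\ge1/\varepsilon$, so the second coordinate is negative. The two terms $1/N$ therefore cancel in the norm, and $\|\nabla\ell\|_1=\varepsilon$. The region $tY<(1-t)X$ is symmetric. Hence $\ell$ is $\varepsilon$-Lipschitz, which proves privacy.

For accuracy, note that $\widetilde Z\ge\theta$ exactly when $L\ge(\theta Y-X)/(1+\theta)$. ∎

Thus Laplace noise calibrated to the local sensitivity $1/N$ of the proportion $X/N$ needs no smoothing, no test and no $\delta$.

### 3.2 Releasing the counts as well

An objection raised in [1] against tailored algorithms is that they release only the ratio, while a confidence interval also needs estimates of the counts. A slightly higher floor provides these without changing the distribution of the ratio.

**Claim 3.2.** *Fix $m>1/\varepsilon$, raise any count below $m$ to $m$, and compute $T$ as above. If $0<T<1$, let*

$$
\widetilde N=N+\mathrm{Lap}(1/\eta),\qquad \eta=(\varepsilon-1/m)\min(T,1-T),
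$$

*and otherwise let $\widetilde N=1$. Then $(\widetilde X,\widetilde Y)=(T\widetilde N,(1-T)\widetilde N)$ is $\varepsilon$-DP, and $\widetilde X/\widetilde Y$ is $1$-accurate on $\{X,Y\ge m\}$.*

The proof is in Appendix A.1. When $X=Y\to\infty$, the error of each count converges in distribution to a variable of variance $2/\varepsilon^2+2/(\varepsilon-1/m)^2$. For $m\ge3/\varepsilon$ this is below the $8/\varepsilon^2$ of *LaplaceNoisedCounts*. For unbalanced counts, the larger count receives more noise.

### 3.3 Odds ratios and other monotone statistics

Let $g:\mathbb R^k\to\mathbb R$ be $C^2$ with positive partial derivatives, and suppose that $s\mapsto g(x+s\mathbf 1)$ is onto $\mathbb R$ for each $x$. Define the *share* of coordinate $i$ by $w_i=\partial_ig/\sum_j\partial_jg$. A dot denotes differentiation in the direction $\mathbf 1=(1,\dots,1)$.

**Theorem 3.3 (When one draw suffices).** *Let $M(x)=g(x+L\mathbf 1)$ with $L\sim\mathrm{Lap}(1/\varepsilon)$. The inequality*

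$$
\mathbb P(M(x)\in E)\le e^{\varepsilon\|x-x'\|_\infty}\,\mathbb P(M(x')\in E)
$$

*holds for all $x,x',E$ if and only if $|\dot w_i|\le\varepsilon w_i$ everywhere, for every $i$.*

The condition places no restriction on the number of coordinates or on how fast the overall sensitivity varies. To apply it, set $m=2/\varepsilon$. Let $\varphi$ equal $\log$ on $[m,\infty)$, and equal its second-order Taylor polynomial at $m$ on $(-\infty,m)$. This is Owen's pseudo-logarithm [20].

**Corollary 3.4.** *Let $F(X)=\prod_{i=1}^kX_i^{c_i}$ with $c_i\neq0$, and let $\sigma_i=\operatorname{sign}c_i$. Then*

$$
\widetilde F=\exp\Big(\sum_ic_i\,\varphi(X_i+\sigma_iL)\Big)
$$

*is $\varepsilon$-DP, even if one individual can change all $k$ counts by one. For $j\ge0$, if all entries of $X+j\sigma$ are at least $2/\varepsilon$, then $\mathbb P(\widetilde F\ge F(X+j\sigma))=\frac12e^{-\varepsilon j}$. The lower tail is symmetric.*

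Both proofs are in Appendix A.2. The linearized variance of $\log\widetilde F$ is $2\varepsilon^{-2}(\sum_i|c_i|/X_i)^2$. Splitting the budget equally gives $2k^2\varepsilon^{-2}\sum_ic_i^2/X_i^2$, which is larger by a factor between $k$ and $k^2$.

When an individual can change all the counts, the proof of Claim 4.1(a) below shows that these tails are optimal at integer $j$. In an ordinary $2\times2$ table an individual changes only two cells. There the corollary remains valid, but we do not claim optimality.

## 4 Lower bounds on sample accuracy

### 4.1 Optimality of shared noise

The matching lower bound is a standard use of group privacy, as in [6, 10].

**Claim 4.1.** *Consider any $\varepsilon$-DP algorithm.*

*(a) Let $\theta\ge Z$ and $k=\lceil d_\theta\rceil$. If the algorithm is median-unbiased at $(X+k,Y-k)$, then at $(X,Y)$ we have $\mathbb P(\widetilde Z\ge\theta)\ge\frac12e^{-\varepsilon k}$. The lower tail is symmetric.*

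*(b) Fix $N$ and an integer $k\ge1$. With no assumption on bias, the average of $\mathbb P(|NT-X|\ge k)$ over any $W$ consecutive values of $X$ is at least $(1-2k/W)e^{-\varepsilon k}$.*

*Proof.* For (a), the pair $(X+k,Y-k)$ is $k$ steps away and has ratio at least $\theta$.

For (b), let a subscript denote the value of $X$. Since $\mathbb P_c(NT\ge c)+\mathbb P_c(NT\le c)\ge1$, we have

$$
\mathbb P_{c-k}(NT\ge c)+\mathbb P_{c+k}(NT\le c)\ge e^{-\varepsilon k}.\tag{2}
$$

Sum over the $W-2k$ values of $c$ for which both $c\pm k$ are in range. ∎

On counts of at least $1/\varepsilon$, *SharedNoise* attains (a) exactly when $d_\theta$ is an integer, and within a factor $e^\varepsilon$ otherwise. It also attains (2) with equality. So a biased algorithm that lowers one of these tails must raise another by at least as much.

### 4.2 The floor $1/\varepsilon$ is sharp

**Theorem 4.2.** *Let $m\ge1$ be an integer. If some $\varepsilon$-DP algorithm is $1$-accurate on $\{X,Y\ge m\}$, then*

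$$
m\ge\frac1\varepsilon-\frac4{\sqrt\varepsilon}.
$$

The proof is in Appendix A.3. In outline, $1$-accuracy forces the privacy inequality to be tight on the entire upper tail. It follows that no upper-tail event can become more likely as $Y$ grows. When $X$ is small, this contradicts the prescribed tail probabilities.

### 4.3 When only one count can change, no algorithm is optimal everywhere

For narrow neighbors, the proof of Claim 4.1(a) gives the same bound with the narrow distance $d_\theta$. Its exponent is easy to approach.

**Claim 4.3.** *Raise any count below $m$ to $m$, and draw $L\sim\mathrm{Lap}(1/\varepsilon')$. Output $(X+L)_+/Y$ if $X+L\le Y$, and $X/(Y-L)_+$ otherwise. This is $(\varepsilon'+1/m)$-DP for narrow neighbors, and its tails on $\{X,Y\ge m\}$ equal $\frac12e^{-\varepsilon'd_\theta}$.*

*Proof.* The density at $\theta\in(0,1)$ is $\frac12\varepsilon'Ye^{-\varepsilon'|\theta Y-X|}$, and the atom at $0$ has mass $\frac12e^{-\varepsilon'X}$. One step changes the logarithm of either by at most $\varepsilon'+1/m$. Outputs above $1$ are symmetric in the variable $1/\theta$. Finally, the output is at least $\theta$ exactly when $L\ge(\theta Y-X)/\max(1,\theta)$. ∎

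In contrast with Theorem 3.1, the exact exponent now has an unbounded price.

**Theorem 4.4.** *Fix $\varepsilon>0$ and an integer $m\ge1$, and consider narrow neighbors. Let $C_n$ be the infimum of those $C$ for which some $\varepsilon$-DP algorithm is $C$-accurate on $\{m\le X,Y\le n\}$. Then*

$$
C_n=(\log n)^{1/2+o(1)}.
$$

The proof is in Appendix A.4. The obstruction lies at $\theta=1$, which is the usual null hypothesis for groups of equal size. A dataset with $X\gg Y$ is equally far from balanced datasets of many different sizes. Each size requires its own range of outputs just below $1$, and privacy forces the algorithm to put mass on all of these ranges.

## 5 The optimal mean squared error depends on the arithmetic of the ratio

We measure squared error on the scale of $T$, where all moments exist. For $\pi\in(0,1)$, define

$$
R_\varepsilon(\pi)=\lim_{\eta\downarrow0}\ \lim_{n\to\infty}\ \inf_{\varepsilon\text{-DP }T}\ \ \sup_{N\ge n,\ |X/N-\pi|\le\eta}N^2\,\mathbb E\,(T-X/N)^2 .
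$$

Both limits exist by monotonicity. The linearized value for *LaplaceNoisedCounts* is $8(\pi^2+(1-\pi)^2)/\varepsilon^2$, which lies between $4/\varepsilon^2$ and $8/\varepsilon^2$. *SharedNoise* achieves at most $2/\varepsilon^2$ at every dataset with $X,Y\ge1/\varepsilon$.

Let $v(\varepsilon)=1/(2\sinh^2(\varepsilon/2))$, the variance of the geometric distribution on $\mathbb Z$ with weights $e^{-\varepsilon|i|}$. The difference $2/\varepsilon^2-v(\varepsilon)$ is at most $1/6$, and tends to $1/6$ as $\varepsilon\to0$. Thomae's function is $\tau(a/q)=1/q$ for a fraction in lowest terms, and $\tau=0$ at irrationals.

**Theorem 5.1.** *For all $\varepsilon$ and $\pi$, we have $0\le R_\varepsilon(\pi)-v(\varepsilon)\le1/12$. If $\pi=a/q$ in lowest terms, then*

$$
e^{-\varepsilon(q-1)}\,\frac{1-q^{-2}}{12}\ \le\ R_\varepsilon(\pi)-v(\varepsilon)\ \le\ \frac{1-q^{-2}}{12}.
$$

*For every fixed $\pi$, as $\varepsilon\to0$,*

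$$
R_\varepsilon(\pi)=\frac2{\varepsilon^2}-\frac{1+\tau(\pi)^2}{12}+o(1).
$$

The constant term is $-5/48$ near $Z=1$, $-5/54$ near $Z=2$, and $-1/12$ near any irrational ratio. The proof is in Appendix A.5. If $N$ were public, the optimum would be $v(\varepsilon)$ [5]. Since $N$ is private, one output must serve several nearby totals, whose grids of possible proportions are offset by multiples of $\pi$. The extra cost is the resulting rounding error.

## 6 Numerical comparison

The table gives $\beta$ for the four datasets used in [1], with $\varepsilon=1$, $\alpha=0.1$ and general neighbors. All entries are evaluations of closed forms. The last two columns differ only because $d_\theta$ is rounded up in the lower bound.

| $(X,Y)$ | *LaplaceNoisedCounts* [1, Claim 3.2] | *SharedNoise*, Eq. (1) | Claim 4.1(a) |
|---|---|---|---|
| $(50,100)$ | 0.0092 | 0.0014 | 0.0006 |
| $(100,100)$ | 0.0240 | 0.0069 | 0.0046 |
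| $(100,50)$ | 0.354 | 0.189 | 0.135 |
| $(100,30)$ | 0.678 | 0.500 | 0.368 |

## A Missing proofs

### A.1 Proof of Claim 3.2

The atoms are as in Theorem 3.1. At $(t,\tilde n)$ with $0<t<1$, the joint log-density of $(T,\widetilde N)$ is $\ell(X,Y)-\eta|\tilde n-N|$, up to terms that do not depend on the data.

Where $tN>X$, its gradient is almost everywhere

$$
\big(c+\varepsilon(1-t),\ c-\varepsilon t\big),\qquad c=1/N\pm\eta .
$$

Since $tN>m$, we have $c\le t/m+(\varepsilon-1/m)t=\varepsilon t$. Also $c\ge-\eta\ge-\varepsilon(1-t)$. The $\ell_1$-norm of the gradient is therefore $\varepsilon$. The region $tN<X$ is symmetric, and privacy follows.

Almost surely $\widetilde X/\widetilde Y=T/(1-T)$, so the accuracy is that of Theorem 3.1. ∎

### A.2 Proofs of Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Write $G=\sum_j\partial_jg$. Fix an output $\theta$, let $s=s(x)$ solve $g(x+s\mathbf 1)=\theta$, and put $y=x+s\mathbf 1$. The density of $M(x)$ at $\theta$ is

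$$
p_x(\theta)=\frac{\varepsilon e^{-\varepsilon|s|}}{2G(y)}.
$$

It is continuous in $\theta$. So the stated inequality holds exactly when $x\mapsto\log p_x(\theta)$ is $\varepsilon$-Lipschitz in $\ell_\infty$ for every $\theta$.

Implicit differentiation gives $\partial s/\partial x_i=-w_i(y)$. By symmetry of second derivatives, $\partial_iG$ is the derivative of $\partial_ig=w_iG$ in the direction $\mathbf 1$. That is, $\partial_iG=\dot w_iG+w_i\dot G$. Hence

$$
\frac{\partial}{\partial x_i}\log G(y)=\frac{\partial_iG-w_i\dot G}{G}(y)=\dot w_i(y).
$$

For $s\ne0$, with $\sigma=\operatorname{sign}s$, we obtain

$$
\sigma\,\frac{\partial}{\partial x_i}\log p_x(\theta)=\varepsilon w_i(y)-\sigma\dot w_i(y).
$$

These $k$ numbers sum to $\varepsilon$, because $\sum_iw_i=1$ and $\sum_i\dot w_i=0$. The gradient thus has $\ell_1$-norm at most $\varepsilon$ if and only if all of them are nonnegative.

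The log-density is locally Lipschitz and the set $\{s=0\}$ is null, which gives sufficiency. Every pair $(y,\sigma)$ arises, by taking $x=y-\sigma\mathbf 1$ and $\theta=g(y)$, which gives necessity. ∎

*Proof of Corollary 3.4.* Put $x_i=\sigma_iX_i$ and $g(x)=\sum_ic_i\varphi(\sigma_ix_i)$, so that $\log\widetilde F=g(x+L\mathbf 1)$. The function $\varphi$ is a $C^2$ bijection of $\mathbb R$ with $\varphi'>0$. The quantity $|\varphi''(u)|/\varphi'(u)$ equals $1/u$ for $u\ge m$ and $1/(2m-u)$ for $u<m$, so it is at most $1/m$.

Let $r_i$ be the derivative of $\log\partial_ig$ in the direction $\mathbf 1$. Then $|r_i|\le1/m$, and

$$
|\dot w_i|/w_i=\Big|r_i-\sum_jw_jr_j\Big|\le2/m=\varepsilon .
$$

Theorem 3.3 gives privacy. Under the stated condition, $\widetilde F\ge F(X+j\sigma)$ exactly when $L\ge j$. ∎

### A.3 Proof of Theorem 4.2

We may assume $\varepsilon\le1$. Let $P_{x,N}$ be the law of $T$ on the input $(x,N-x)$. For integers $m\le x\le c\le N-m$,

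$$
P_{x,N}([c/N,1])=\tfrac12e^{-\varepsilon(c-x)}.\tag{3}
$$

The upper bound in (3) is $1$-accuracy. For the lower bound, $1$-accuracy gives $P_{c,N}([0,c/N])\le\frac12$. Hence $P_{c,N}([c/N,1])\ge\frac12$, and group privacy applies.

Let $N\ge2m$. By privacy, $e^\varepsilon P_{m,N+1}-P_{m+1,N+1}$ is a nonnegative measure. By (3), it vanishes on $U_N=[\frac{m+1}{N+1},1]$. So for every $E\subseteq U_N$,

$$
P_{m,N+1}(E)=e^{-\varepsilon}P_{m+1,N+1}(E)\le P_{m,N}(E),\tag{4}
$$

where the inequality uses the step $(1,0)$.

Set $j=\lceil\varepsilon^{-1/2}\rceil$ and $i=\lceil(m+1)/j\rceil$. For a large integer $K$, let $E=[i/K,(i+1)/K)$. Then $E\subseteq U_N$ for all $N\ge jK$. Apply (4) repeatedly from total $jK$ to total $(j+1)K$, and evaluate both ends by (3):

$$
e^{-\varepsilon i(j+1)}\big(1-e^{-\varepsilon(j+1)}\big)\le e^{-\varepsilon ij}\big(1-e^{-\varepsilon j}\big).
$$

Rearranging, and using that $\sinh(u)/u$ is increasing,

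$$
e^{\varepsilon(i+1/2)}\ge\frac{\sinh(\varepsilon(j+1)/2)}{\sinh(\varepsilon j/2)}\ge1+\frac1j.
$$

Thus $\varepsilon(i+\frac12)\ge\frac1j-\frac1{2j^2}$. Since $ij\le m+j$ and $\varepsilon^{-1/2}\le j\le2\varepsilon^{-1/2}$,

$$
m\ge\frac1\varepsilon-\frac1{2\varepsilon j}-\frac{3j}2\ge\frac1\varepsilon-\frac4{\sqrt\varepsilon}.\qquad∎
$$

### A.4 Proof of Theorem 4.4

**Lower bound.** Take a $C$-accurate algorithm and let $r=\lceil\log(2C)/\varepsilon\rceil$. For an integer $y$ with $m+2r+1\le y\le n$, consider the pair $D_y=(y-r-1,\,y)$ and the open interval

$$
I_y=\Big(1-\frac{2r+1}y,\ 1-\frac1y\Big).
$$

Both endpoints have $d_\theta=r$ at $D_y$. So the output on $D_y$ lies in $I_y$ with probability at least $1-Ce^{-\varepsilon r}\ge\frac12$.

Let $y_j=(m+2r+1)(2r+1)^j$ for $j\ge0$, and let $J$ be the number of these that are at most $n$. The intervals $I_{y_j}$ are disjoint and lie below $1$. Each of the $J$ pairs $D_{y_j}$ is exactly $n-m+r+1$ steps from $(n,m)$. Therefore, on the input $(n,m)$,

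$$
\frac J2\,e^{-\varepsilon(n-m+r+1)}\le\mathbb P(\widetilde Z\le1)\le\frac C2\,e^{-\varepsilon(n-m)}.
$$

This gives $J\le Ce^{\varepsilon(r+1)}\le2e^{2\varepsilon}C^2$. Since $y_J>n$,

$$
\log n<\log(m+2r+1)+2e^{2\varepsilon}C^2\log(2r+1).
$$

If $C\le\sqrt{\log n}$, then $r=O(\log\log n)$, and so $C^2=\Omega(\log n/\log\log\log n)$.

**Upper bound.** We cap a less accurate algorithm by an envelope with the desired tails. The following lemma shows that renormalizing costs no privacy.

**Lemma A.1.** *Let $f_D$ be probability densities and $u_D$ nonnegative functions on a common measure space. Suppose that $f_{D'}\le e^{\varepsilon/4}f_D$ and $u_{D'}\le e^\varepsilon u_D$ for all neighbors. Suppose also that $K_D=\{u_D\ge2e^{2\varepsilon}f_D\}$ has $f_D$-mass at least $2/3$ for every $D$. Then some $\varepsilon$-DP algorithm has densities $p_D\le u_D$.*

*Proof.* The integral of $\min(\lambda f_D,u_D)$ is continuous in $\lambda$. It is at most $1$ at $\lambda=1$ and at least $1$ at $\lambda=3/2$. Choose $\lambda_D\in[1,3/2]$ so that $p_D=\min(\lambda_Df_D,u_D)$ integrates to $1$. On $K_D$ we have $p_D=\lambda_Df_D$, so $K_D$ has $p_D$-mass at least $2/3$.

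Suppose $\lambda_{D'}>e^{3\varepsilon/4}\lambda_D$ for some neighbors. Then $\lambda_{D'}f_{D'}\ge e^{\varepsilon/2}\lambda_Df_D$ and $u_{D'}\ge e^{-\varepsilon}u_D$. It follows that $p_{D'}\ge e^{-\varepsilon}p_D$ everywhere, and $p_{D'}\ge e^{\varepsilon/2}p_D$ on $K_D$. Integrating gives

$$
1\ge\tfrac23e^{\varepsilon/2}+\tfrac13e^{-\varepsilon},
$$

which contradicts strict convexity of the exponential. Hence $\lambda_{D'}f_{D'}\le e^\varepsilon\lambda_Df_D$, and so $p_{D'}\le e^\varepsilon p_D$. ∎

Take $n$ large, and set

$$
\rho=\tfrac12\log\log n\ge1,\qquad r=\rho/\varepsilon,\qquad b=32/\varepsilon,\qquad m_0=\lceil2b\rceil,\qquad A=2e^{2\varepsilon+3\varepsilon b}.
$$

Clip both counts to $[m_0,n]$. For counts at most $n$, this changes the signed distance $s(\theta)=(\theta Y-X)/\max(1,\theta)$ by at most $m_0$. That affects $C$ only by a factor depending on $\varepsilon$, so we may assume $m_0\le X,Y\le n$.

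Densities are taken with respect to $d\theta$ on $(0,1)$, Lebesgue measure in $1/\theta$ on $(1,\infty)$, and unit masses at $0$, $1$ and $\infty$.

*The base algorithm.* Draw $L'\sim\mathrm{Lap}(8/\varepsilon)$, and output $1$ if $|X-Y|+L'\le r+2b$. Otherwise run the algorithm of Claim 4.3 with $\varepsilon'=\varepsilon/16$ and floor $m_0$. Each stage is $(\varepsilon/8)$-DP, so the density $f$ satisfies the first hypothesis of Lemma A.1.

*The envelope.* Put $u(0)=u(\infty)=0$ and $u(1)=Ae^{\varepsilon(r-|X-Y|)}$. For $0<\theta<1$, put

$$
u(\theta)=A\sup_{r/(1-\theta)\le y\le n}\varepsilon y\,e^{-\varepsilon(|X-\theta y|+|Y-y|)},
$$

where $y$ is real and an empty supremum is $0$. For $\theta>1$, put $u_{X,Y}(\theta)=u_{Y,X}(1/\theta)$. A narrow step changes $u$ by a factor of at most $e^\varepsilon$.

*The mass condition.* With probability at least $1-e^{-2}-e^{-4}>2/3$, both $|L|$ and $|L'|$ are at most $b$. We check that the output then lies in $K_D$.

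- If the first stage outputs $1$, then $|X-Y|\le r+3b$. So $u(1)\ge2e^{2\varepsilon}\ge2e^{2\varepsilon}f(1)$.
- Otherwise $|X-Y|>r+b$, and by symmetry we may take $X<Y$. The output $\theta=(X+L)/Y$ is positive and satisfies $(1-\theta)Y>r$. Choosing $y=Y$ gives $u(\theta)\ge A\varepsilon Ye^{-\varepsilon b}\ge2e^{2\varepsilon}f(\theta)$, since $f(\theta)\le\varepsilon Y$.

*The tails.* By Lemma A.1, it remains to integrate $u$ over a tail $E$ from Definition 2.2, whose threshold is at distance $d$. The function $s$ is increasing and vanishes at $Z$. So on $E$ it has constant sign and $|s|\ge d$.

If $1\in E$, this atom contributes at most $Ae^\rho e^{-\varepsilon d}$.

For $\theta<1$, write $h=1-\theta$. The triangle inequality gives

$$
|X-\theta y|+|Y-y|\ge|s(\theta)|+h|y-Y|.
$$

Since $\varepsilon r\ge1$, the maximum of $ye^{-\varepsilon h|y-Y|}$ over $y\ge r/h$ is attained at $y=\max(Y,r/h)$. There are two ranges.

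- Where $hY\ge r$, we get $u(\theta)\le A\varepsilon Ye^{-\varepsilon|\theta Y-X|}$. This range contributes at most $Ae^{-\varepsilon d}$.
- Where $hY<r$, substitute $z=\varepsilon hY<\rho$. The supremum is empty unless $h\ge r/n$, which implies $z\ge1/n$. This range contributes at most

$$
Ae^{-\varepsilon d}\int_{1/n}^\rho\rho\,e^{z-\rho}\,\frac{dz}z\ \le\ Ae^{-\varepsilon d}\,\rho\,\big(e^{1-\rho}\log n+1\big),
$$

as one sees by splitting the integral at $z=1$.

Outputs above $1$ are symmetric. Since $e^\rho=\sqrt{\log n}$, the total is $O_\varepsilon(\sqrt{\log n}\,\log\log n)\,e^{-\varepsilon d}$. ∎

### A.5 Proof of Theorem 5.1

Let $s=X-\pi N=(1-\pi)X-\pi Y$, which has sensitivity $1$.

**Upper bounds.** We use the classical device of subtractive dithering. Let $U$ be uniform on $\{0,1/q,\dots,(q-1)/q\}$ if $\pi=a/q$, and uniform on $[0,1)$ otherwise. The fractional part of $s+U$ has the same law as $U$, and $\operatorname{Var}U=(1-\tau(\pi)^2)/12$.

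Fix $\gamma\in(0,\varepsilon)$, and let $G$ be geometric on $\mathbb Z$ with weights $e^{-(\varepsilon-\gamma)|i|}$. For each value of $U$, the integer $\lfloor s+U\rfloor$ has sensitivity $1$. Therefore

$$
\tilde s=\lfloor s+U\rfloor+G-U+\mathbb EU
$$

is $(\varepsilon-\gamma)$-DP. It is unbiased for $s$, with variance $v(\varepsilon-\gamma)+\operatorname{Var}U$.

Independently, let $\widetilde N=\max(1,N+\mathrm{Lap}(1/\gamma))$, and output $T=\pi+\tilde s/\widetilde N$. Clipping to $[0,1]$ only reduces the error. With $\xi=N/\widetilde N$,

$$
N^2\,\mathbb E(T-X/N)^2=\mathbb E\xi^2\cdot\operatorname{Var}\tilde s+s^2\,\mathbb E(\xi-1)^2.
$$

As $N\to\infty$, we have $\mathbb E\xi^2\to1$ and $N^2\,\mathbb E(\xi-1)^2\to2/\gamma^2$. Indeed, dominated convergence applies on $\{\widetilde N\ge N/2\}$, while the complement has exponentially small probability and $\xi\le N$.

Since $|s|\le\eta N$, the limiting risk is at most $v(\varepsilon-\gamma)+\operatorname{Var}U+2\eta^2/\gamma^2$. Let $\eta\to0$ and then $\gamma\to0$.

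**Lower bounds.** Write $\|c\|$ for the distance from $c$ to $\mathbb Z$, and $v=v(\varepsilon)$.

**Lemma A.2.** *Let $\mu$ be a positive sequence on $\mathbb Z$ with finite second moment, such that $\mu(i\pm1)\le e^\varepsilon\mu(i)$. Then for every real $c$,*

$$
\sum_i\mu(i)(i-c)^2\ge(v+\|c\|^2)\sum_i\mu(i).
$$

*Proof.* Let $\psi(i)=(i-c)^2-v-\|c\|^2$. The set $\{\psi\le0\}$ is a nonempty integer interval $[l,r]$. Define

$$
\nu(i)=\min\big(\mu(l)e^{\varepsilon(i-l)},\ \mu(r)e^{\varepsilon(r-i)}\big).
$$

Then $\mu\le\nu$ on $[l,r]$ and $\mu\ge\nu$ outside it, so $\sum\mu\psi\ge\sum\nu\psi$.

The sequence $\nu$ is proportional to $e^{-\varepsilon|i-x|}$ for some real $x$. It is a nonnegative combination of the geometric distributions centered at $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$. To see this, it suffices to match the values at these two points, and their ratio lies in $[e^{-\varepsilon},e^\varepsilon]$.

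Under the geometric distribution centered at an integer $j$, the mean of $\psi$ is $(j-c)^2-\|c\|^2\ge0$. Hence $\sum\nu\psi\ge0$. ∎

Fix $\eta$, $n$ and an $\varepsilon$-DP algorithm for which the supremum in the definition of $R_\varepsilon$ is $B<\infty$. Fix integers $k,W\ge1$. For large $N_0$, that supremum covers all pairs with

$$
N_0\le N<N_0+k,\qquad 0\le X-\lfloor\pi N_0\rfloor<W.
$$

Put $\tilde s=N_0(T-\pi)$. On these pairs $s$ is bounded, and

$$
\tilde s-s=N_0(T-X/N)+(N_0/N-1)s.
$$

So $\mathbb E(\tilde s-s)^2\le B'$ on all of them, where $B'\to B$ as $N_0\to\infty$.

Fix $N$ and an output. Let $\mu(X)$ be the density of that output on the input $(X,N-X)$, with respect to a common dominating measure. Extend $\mu$ beyond the $W$ values of $X$ by decay at rate $e^{-\varepsilon}$. Apply Lemma A.2 with $c=\tilde s+\pi N$, noting that $c-X=\tilde s-s$, and integrate over outputs.

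The two extensions add at most $2\sum_{t\ge1}e^{-\varepsilon t}(2B'+2t^2)=O_\varepsilon(1+B')$ to the left side, and we drop them from the right side. Thus

$$
WB'+O_\varepsilon(1+B')\ge Wv+\sum_X\mathbb E_{X,N}\|\tilde s+\pi N\|^2.
$$

By group privacy along the steps $(0,1)$, each expectation is at least $e^{-\varepsilon(k-1)}\,\mathbb E_{X,N_0}\|\tilde s+\pi N\|^2$. Average over the $k$ values of $N$, let $N_0\to\infty$, and then let $W\to\infty$. We obtain

$$
B\ge v+e^{-\varepsilon(k-1)}\kappa_k,\qquad\kappa_k=\min_{c\in\mathbb R}\frac1k\sum_{j=0}^{k-1}\|c+j\pi\|^2.
$$

The same lower bound therefore holds for $R_\varepsilon(\pi)$. In particular, $R_\varepsilon(\pi)\ge v$.

If $\pi=a/q$, take $k=q$. The points $c+j\pi$, reduced to $[-\frac12,\frac12)$, form an arithmetic progression with $q$ terms and step $1/q$. Their mean square is at least their variance, which is $(1-q^{-2})/12$.

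If $\pi$ is irrational, Weyl's equidistribution theorem holds uniformly in $c$, so $\kappa_k\to\int_0^1\|x\|^2dx=1/12$. Let $\varepsilon\to0$ and then $k\to\infty$.

In both cases, together with the upper bound, $R_\varepsilon(\pi)-v(\varepsilon)\to(1-\tau(\pi)^2)/12$. Since $v(\varepsilon)=2/\varepsilon^2-1/6+o(1)$, the expansion follows. ∎
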